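# A TIGHT SPECTRAL BOUND FOR SPARSE LEAST SQUARES AND THE PRICE OF SPARSITY IN LS-SVM

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study sparse least squares with a partially known support when no restricted isometry property is available, as in the compressed sensing approach to Least Squares Support Vector Machines (LS-SVM). For any matrix and right-hand side, consider the least squared residual of an $s$-sparse vector in the least favourable orthonormal basis of the coordinates outside the known support. We prove that it lies between the optimal values of ridge regression with $s+1$ and $s-1$ degrees of freedom, whenever these are defined. The upper estimate is a form of volume sampling; the new part is the matching lower estimate for every instance. We then determine the worst-case cost of sparsity for the LS-SVM training objective. If $d$ is the effective dimension and $t>1$, a deterministic polynomial-time algorithm reaches $F(t)$ times the optimum with $\lceil td\rceil+1$ support vectors, where $F$ is explicit. This factor is optimal, even for labels $\pm1$ and a linear or Gaussian kernel, and no finite factor exists for $t\leqslant1$. Improving it by any constant is NP-hard, even if a nearly optimal classifier with far fewer support vectors is promised.

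*Keywords*: sparse approximation; partially known support; ridge regression; effective dimension; least squares support vector machine

*MSC 2020*: 15A18, 41A46, 68Q17, 90C26

## 1. Introduction

Compressed sensing looks for a vector with few nonzero entries that explains given linear measurements. For $A\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, suppose that a set $T_0$ of $k$ indices is known to belong to the support. The best fit of sparsity $s\geqslant k$ has the error

$$E_s(A)=\min\{\|Ax-y\|_2^2:\ \|x_{T_0^c}\|_0\leqslant s-k\}.\tag{1.1}$$

This problem is NP-hard [24], and its algorithms are usually analysed under the restricted isometry property (RIP).

Ma, Zhang, Yang and Jiang [23] proved that iterative hard thresholding with partially known support (IHT-PKS) converges at rate $\frac12$ if $\delta_{3s-2k}<\frac{\sqrt5-1}4$. They applied it to the LS-SVM, whose decision function normally uses every training sample as a support vector (SV), taking the bias term as the known support. However, the LS-SVM matrix need not satisfy an RIP condition, since nearby samples can give nearly parallel columns. Nor need its linear system have a sparse solution. The question behind that application therefore remains: how many SVs does an LS-SVM need, and what can an efficient algorithm guarantee?

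In this paper we answer this question for the training objective, starting from a result on (1.1) that assumes nothing about $A$ or $y$. For $\lambda>0$ let

$$R(\lambda)=\min_x\ \|Ax-y\|_2^2+\lambda\|x_{T_0^c}\|_2^2,\tag{1.2}$$

and let $\lambda_j$ be the parameter at which this ridge problem has $j$ degrees of freedom. Whenever $\lambda_{s-1}$ and $\lambda_{s+1}$ exist, we prove

$$R(\lambda_{s+1})\ \leqslant\ \sup_U E_s(AU)\ \leqslant\ R(\lambda_{s-1}),\tag{1.3}$$

where $U$ runs over the orthogonal matrices that fix the coordinates in $T_0$. Thus, in the worst basis, $s$ nonzero entries are worth $s\pm1$ degrees of freedom of a quadratic penalty. The left inequality is our main contribution. It shows that no bound built from spectral information can improve on the right inequality by more than two indices, on any instance.

For the LS-SVM with effective dimension $d$, we deduce that $\lceil td\rceil+1$ SVs cost at most the factor

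$$F(t)=\begin{cases}\infty,&0<t\leqslant1,\\[2pt] 1+\dfrac t4\Big(\sqrt{\dfrac t{t-1}}-1\Big),&1<t\leqslant2,\\[8pt] 1+\dfrac1{t+2\sqrt t},&t\geqslant2,\end{cases}\tag{1.4}$$

in the objective. Every value of this curve is best possible, and it is also the threshold of polynomial-time approximability unless P = NP. If one set of SVs must serve all real label vectors, the asymptotically optimal factor for $t>1$ is $t/(t-1)$ instead.

Section 2 reviews earlier work. Section 3 gives the algorithm and the general bound, and Section 4 treats the LS-SVM. Section 5 evaluates the bounds, Section 6 concludes, and the Appendix contains the proofs.

## 2. Related work

Table 1 lists our notation.

| Notation | Definition |
|---|---|
| $e_i$; $\mathbf 1$ | The $i$th coordinate vector; the vector of ones |
| $A_S$ | The columns of $A$ with indices in $S$ |
| $M[S]$ | The principal submatrix of $M$ on $S$ |
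| $\sigma_r(\beta)$ | The $r$th elementary symmetric polynomial of a list $\beta$ |
| $\sigma_r(M)$ | The sum of the $r\times r$ principal minors of $M$, equal to $\sigma_r$ of its eigenvalues |
| $M\succeq0$ | $M$ is symmetric positive semidefinite |

Table 1. Notation.

**2.1. RIP-based guarantees.** The constant $\delta_s$ is the largest value of $\|A_S^\top A_S-I\|_{2\to2}$ over $|S|\leqslant s$. Cai and Zhang [11] found sharp conditions of this type for basis pursuit. Iterative hard thresholding was analysed in [8], [28], and IHT-PKS in [12], [23]. These results identify a sparse signal when the matrix is well behaved. Ours bound the residual for every matrix.

**2.2. Column selection and sparse kernel machines.** Sparse least squares bounds involving singular values appear in [9]. Volume sampling selects columns with probability proportional to their Gram determinant, and it can be derandomized [15], [17]. Belhadji, Bardenet and Chainais [5] computed its expected error for an arbitrary target. Dereziński, Khanna and Mahoney [14] compared its column reconstruction error with a ridge-type expression. The right inequality in (1.3) is essentially contained in these methods, although we give a direct proof. Random projections are also known to act asymptotically as a ridge penalty [21].

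A converse must exclude every subset of columns. The lower bounds in [14], [17] use specially chosen spectra. For the related problem of kernel quadrature, Krieg and Vybíral [20] allow general eigenvalue sequences, but treat one functional and lose constant factors. We know of no earlier converse for every spectrum and target with only an additive loss in sparsity.

Sparse LS-SVMs have been computed by pruning [26] and by compressed sensing [27], [23]. Nyström methods have statistical guarantees when the number of centres exceeds a suitable effective dimension by a logarithmic factor [3], [1], [25]. For the ridge objective, the coresets of Kacham and Woodruff [18] give a factor $1+\varepsilon$ with $O(d/\varepsilon)$ samples. Thus the order $F(t)-1=O(1/t)$ for large $t$ was known. We determine the whole curve, including its threshold, and prove matching hardness.

**2.3. Hardness.** Sparse regression is hard to approximate [16], and a barrier in terms of the restricted condition number was recently proved under a small-set expansion hypothesis [22]. We use only the following classical result.

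**Theorem 2.1** ([6], see also [2])**.** *Fix $C_0>1$. Given subsets $Z_1,\ldots,Z_q$ of a finite set and an integer $1\leqslant p\leqslant q$, it is NP-hard to distinguish the case in which at most $p$ of the subsets form a partition from the case in which every cover uses more than $C_0p$ of them.*

## 3. A tight spectral bound for sparse least squares

We first describe a pruning algorithm and then show that its guarantee is optimal up to two indices.

**3.1. Pruning with partially known support.** Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $A_{T_0}$. Put

$$G=A_{T_0^c}^\top\Pi A_{T_0^c},\qquad g=A_{T_0^c}^\top\Pi y,\qquad \nu(\lambda)=k+\operatorname{tr}G(G+\lambda I)^{-1}.$$

We call $\nu(\lambda)$ the number of degrees of freedom of (1.2). For $k<j<k+\operatorname{rank}G$, there is a unique $\lambda_j>0$ with $\nu(\lambda_j)=j$.

Let $\mathcal O$ be the group of orthogonal matrices $U$ with $Ue_i=e_i$ for $i\in T_0$. Replacing $A$ by $AU$ changes neither $R$ nor $\nu$. For $g\neq0$ define

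$$\varrho=g^\top(G+\lambda I)^{-1}g,\qquad M=G-\frac{gg^\top}{\varrho}.\tag{3.1}$$

**Algorithm 1.** Pruning-PKS

**Input:** $A$, $y$, the known support $T_0$, and $\lambda>0$.

1: If $g=0$, set $T=\emptyset$ and go to the output. Otherwise form $M$, let $r$ be the least positive integer with $\sigma_r(M)<0$, and set $T=T_0^c$.

2: While $|T|>r$, delete from $T$ an index $i$ that minimizes $\sigma_r(M[T\setminus\{i\}])$.

**Output:** A least squares solution $\widehat x$ supported on $T_0\cup T$.

The algorithm computes $O(n^2)$ characteristic polynomials, so it runs in polynomial time on rational data.

**3.2. The tight bound.** The first lemma turns the comparison of (1.1) and (1.2) into a question about principal submatrices.

**Lemma 3.1.** *Let $g\ne0$ and $T\subset T_0^c$. Some $x$ supported on $T_0\cup T$ satisfies $\|Ax-y\|_2^2<R(\lambda)$ if and only if $M[T]$ is not positive semidefinite. One eigenvalue of $M$ equals $-\lambda$. The others, $\beta_1,\beta_2,\ldots$, are nonnegative, and*

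$$\tau:=\sum_j\frac{\beta_j}{\beta_j+\lambda}\quad\text{satisfies}\quad \nu(\lambda)-1<k+\tau<\nu(\lambda).\tag{3.2}$$

In the next two lemmas, $M$ is any real symmetric matrix with one negative eigenvalue $-\lambda$ and other eigenvalues $\beta_j\geqslant0$, and $\tau$ is the sum in (3.2).

**Lemma 3.2.** *There is a positive integer $r\leqslant\tau+2$ with $\sigma_r(M)<0$.*

**Lemma 3.3.** *There is an orthogonal $V$ such that $v^\top V^\top MVv\geqslant0$ whenever $\|v\|_0\leqslant\tau$.*

Lemma 3.2 is a form of Darroch's relation between the mean and the mode of a Bernoulli sum [13]. Eigenvalues of matrices with positive semidefinite principal submatrices were studied by Blekherman, Dey, Shu and Sun [7]. The proof of Lemma 3.3 adapts a family of extremal matrices appearing there to a prescribed spectrum.

**Theorem 3.1.** *Let $A$, $y$, $T_0$ and $\lambda>0$ be arbitrary, and let $s\geqslant k$ be an integer.*

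(a) *If $s\geqslant\nu(\lambda)+1$, then Algorithm 1 returns $\widehat x$ with $\|\widehat x_{T_0^c}\|_0\leqslant s-k$ and $\|A\widehat x-y\|_2^2\leqslant R(\lambda)$.*

(b) *If $s\leqslant\nu(\lambda)-1$, then $E_s(AU)\geqslant R(\lambda)$ for some $U\in\mathcal O$.*

(c) *If $g\neq0$, the least $s$ such that $E_s(AU)<R(\lambda)$ for all $U\in\mathcal O$ is either $k+\lfloor\tau\rfloor+1$ or $k+\lfloor\tau\rfloor+2$.*

*In particular, (1.3) holds whenever $k+1<s<k+\operatorname{rank}G-1$.*

P r o o f. See the Appendix, where the three lemmas are also proved. □

Remark 3.1. Consider any upper bound on $E_s(A)$ that is invariant under $A\mapsto AU$, $U\in\mathcal O$. It may use the singular values, the coordinates of $y$ in the left singular vectors, or the norm of a regularized solution. By (1.3), it is at least $R(\lambda_{s+1})$. Algorithm 1 reaches that value with sparsity $s+2$.

Remark 3.2. For $A=I_n$ and $T_0=\emptyset$, problem (1.1) is hard thresholding. Then $\sup_UE_s(AU)=(1-s/n)\|y\|_2^2$ for $s\leqslant n$, while $R=(1-\nu/n)\|y\|_2^2$ and $\tau=(1-1/n)\nu$. Both alternatives in (c) occur in this example.

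## 4. Application to sparse LS-SVM

We now apply Theorem 3.1 with the bias term as the known support. Let $(x_i,y_i)$, $1\leqslant i\leqslant N$, be a training set with real labels. Let $\varphi$ be a feature map and $Q_{ij}=\langle\varphi(x_i),\varphi(x_j)\rangle$. For $\gamma>0$, the LS-SVM minimizes

$$\mathcal J(w,b)=\|w\|^2+\gamma\sum_{i=1}^N\big(y_i-\langle w,\varphi(x_i)\rangle-b\big)^2.\tag{4.1}$$

This is twice the objective in [23]. Write $\mathcal J^*$ for its minimum, $\mathcal J_S$ for its minimum over all $b$ and all $w\in\operatorname{span}\{\varphi(x_i):i\in S\}$, and $\mathcal J_s=\min_{|S|\leqslant s}\mathcal J_S$.

Let $C=I-\mathbf 1\mathbf 1^\top/N$ and $K=\gamma CQC$. Denote the eigenvalues of $K$ by $\kappa_j$, and the coordinates of $\sqrt\gamma\,Cy$ in an orthonormal eigenbasis by $\eta_j$. The effective dimension, including the bias, is

$$d=1+\sum_j\frac{\kappa_j}{1+\kappa_j}.$$

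Two training problems are *spectrally equivalent* if their matrices $K$ have the same nonzero eigenvalues, with multiplicities, and the sums $\sum_{\kappa_j=\kappa}\eta_j^2$ agree for every $\kappa\geqslant0$. Their values of $N$ and $\gamma$ may differ. Such problems share $d$, $\mathcal J^*$ and the functions

$$\widehat\nu(\lambda)=\sum_j\frac{\kappa_j+\kappa_j^2}{\kappa_j+\kappa_j^2+\lambda},\qquad \widehat R(\lambda)=\sum_j\eta_j^2\,\frac{\kappa_j+\lambda}{\kappa_j+\kappa_j^2+\lambda}.$$

**Theorem 4.1.** *Consider any training problem, any $\lambda>0$ and any integer $s\geqslant0$.*

(a) *If $s\geqslant\widehat\nu(\lambda)+2$, Algorithm 1 yields a decision function with at most $s$ SVs and objective at most $\widehat R(\lambda)$.*

(b) *If $s\leqslant\widehat\nu(\lambda)-1$, some spectrally equivalent problem, with a linear kernel and real labels, has $\mathcal J_s\geqslant\widehat R(\lambda)$.*

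Optimizing over the spectrum gives the curve (1.4).

**Theorem 4.2.** (a) *Let $t>1$. For every training problem and every integer $s\geqslant td+1$,*

$$\mathcal J_s\leqslant F(t)\,\mathcal J^*.$$

*For rational $Q,y,\gamma,t$, a decision function meeting this bound is found in deterministic polynomial time.*

(b) *Let $t>0$ and $F_0<F(t)$. There are a training problem with labels $\pm1$ and an integer $s\geqslant td+1$ such that $\mathcal J_s>F_0\mathcal J^*$. The kernel can be taken linear, or Gaussian with suitable bandwidth and $\gamma$.*

One might hope to do better whenever a good sparse classifier exists. In the worst case, this promise does not help an efficient algorithm.

**Theorem 4.3.** *Fix a rational $t>0$, a number $1<F_0<F(t)$, and $0<\varepsilon<\min\{t,F_0-1\}$. Given a training problem with rational data, a linear kernel and labels $\pm1$, together with an integer $s\geqslant td+1$, it is NP-hard to distinguish between*

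$$\mathcal J_{\lfloor\varepsilon d\rfloor}\leqslant(1+\varepsilon)\mathcal J^*\qquad\text{and}\qquad \mathcal J_s>F_0\mathcal J^*.$$

The last theorem treats SVs that must be fixed before the labels are chosen.

**Theorem 4.4.** (a) *For every integer $s>d-1$, there is a set $S$ with $|S|\leqslant s$, depending only on $Q$ and $\gamma$, such that*

$$\mathcal J_S\leqslant\frac{s+1}{s+1-d}\,\mathcal J^*\qquad\text{for all }y\in\mathbb R^N.$$

(b) *For every integer $s\geqslant1$ and every $d\in(1,s+2)$, there are inputs with effective dimension $d$ such that each $S$ with $|S|\leqslant s$ has $\mathcal J_S=\frac{s+1}{s+2-d}\mathcal J^*>0$ for some real labels.*

P r o o f. Theorems 4.1–4.4 are proved in the Appendix. □

The upper bound extends to other smooth losses, including the squared hinge loss and suitably scaled Huber and logistic losses.

**Corollary 4.1.** *In (4.1), replace each square $(y_i-u)^2$ by a nonnegative function $L_i(u)$ with a $2$-Lipschitz derivative. If the minimum is attained, the inequality in Theorem 4.2 (a) still holds, with the same $d$.*

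P r o o f. Let $u_i$ be the fitted values of a minimizer. Put $\widetilde y_i=u_i-\frac12L_i'(u_i)$ and $c_i=L_i(u_i)-\frac14L_i'(u_i)^2$. Smoothness gives $L_i(u)\leqslant(\widetilde y_i-u)^2+c_i$, with equality at $u_i$. Taking $u=\widetilde y_i$ shows that $c_i\geqslant0$.

The new objective is therefore bounded above by the LS-SVM objective with labels $\widetilde y$ plus a nonnegative constant, and the two sides have the same minimum. Apply Theorem 4.2 (a) to $\widetilde y$. □

## 5. Numerical illustration

The numbers in this section come from the formulas; we report no simulations. Table 2 compares the optimal factors as $d\to\infty$ and $s/d\to t$.

| $t$ | 1.01 | 1.1 | 1.5 | 2 | 4 | 9 |
|---|---|---|---|---|---|---|
| SVs chosen for the labels, $F(t)$ | 3.285 | 1.637 | 1.275 | 1.207 | 1.125 | 1.067 |
| One set for all labels, $t/(t-1)$ | 101 | 11 | 3 | 2 | 1.333 | 1.125 |

Table 2. Worst-case ratio of the sparse objective to $\mathcal J^*$.

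The labels matter most near the threshold, where the two factors grow like $\frac14(t-1)^{-1/2}$ and $(t-1)^{-1}$.

The bounds are also accurate at finite size. Take the problem $\mathcal X_n$ of Lemma 7.1 with $n=800$, $c=7/2$ and $\kappa=3/2$, for which $d\approx623.04$. Theorem 4.2 with $t=9/8$ guarantees the ratio $25/16$ with 702 SVs. By (7.4), the least number that achieves this ratio is 700.

## 6. Conclusion and future work

In the worst basis, the spectral data of a least squares problem determine the sparsity it needs up to an additive constant. For the LS-SVM objective, this gives a threshold at the effective dimension and an optimal approximation factor above it.

These are worst-case statements about the training objective. They do not estimate test error, and particular data sets may need far fewer SVs. Algorithm 1 is also much more expensive than an iteration of IHT-PKS. It remains to find a thresholding method with the same guarantee, and to determine what replaces (1.3) when several right-hand sides share one support.

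## 7. Appendix

P r o o f of Lemma 3.1. Write $v$ for the coordinates of $x$ in $T_0^c$. Minimizing $\|Ax-y\|_2^2$ over the other coordinates leaves

$$q(v)=\|\Pi y\|_2^2-2g^\top v+v^\top Gv.$$

Hence $R(\lambda)=\|\Pi y\|_2^2-\varrho$, and

$$q(v)-R(\lambda)=v^\top Mv+\frac{(\varrho-g^\top v)^2}{\varrho}.\tag{7.1}$$

If $M[T]\succeq0$, this is nonnegative for all $v$ supported on $T$. Conversely, if $v^\top Mv<0$, then $g^\top v\ne0$ because $G\succeq0$. Rescaling $v$ so that $g^\top v=\varrho$ makes (7.1) negative.

Let $H=G+\lambda I$ and $u=H^{-1}g$. Then $Mu=Gu-g=-\lambda u$. As $M$ is a rank-one perturbation of $G\succeq0$, its other eigenvalues are nonnegative.

Let $P$ be the orthogonal projector onto $u^\perp$. Since $(M+\lambda I)P=M+\lambda I$,

$$(M+\lambda I)PH^{-1}P=(I-gu^\top/\varrho)P=P.$$

Thus $PH^{-1}P$ inverts $M+\lambda I$ on $u^\perp$, and

$$\tau=\operatorname{tr}P-\lambda\operatorname{tr}PH^{-1}=\operatorname{tr}GH^{-1}-\frac{u^\top GH^{-1}u}{\|u\|_2^2}.$$

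The vectors $g$ and $u$ are nonzero and lie in the range of $G$, so the last fraction belongs to $(0,1)$. This proves (3.2). □

P r o o f of Lemma 3.2. By scaling, assume $\lambda=1$. Let $\beta$ list the positive eigenvalues, and let $p$ be their number. Then $\sigma_r(M)=\sigma_r(\beta)-\sigma_{r-1}(\beta)$, which is negative for $r=p+1$. Take the least $r\geqslant1$ for which it is negative. If $r\leqslant2$, we are done. Otherwise $j=r-1$ satisfies $2\leqslant j\leqslant p$ and $\sigma_j(\beta)\geqslant\sigma_{j-1}(\beta)>0$.

Fix $i$, let $\beta^{(i)}$ be the list without $\beta_i$, and put $a_l=\sigma_l(\beta^{(i)})$. We have $a_{j-2},a_{j-1}>0$, and Newton's inequality gives $a_ja_{j-2}\leqslant a_{j-1}^2$. If $a_{j-1}<a_{j-2}$, then $a_j<a_{j-1}$, and so

$$\sigma_j(\beta)=a_j+\beta_ia_{j-1}<a_{j-1}+\beta_ia_{j-2}=\sigma_{j-1}(\beta),$$

a contradiction. Hence $\sigma_{j-1}(\beta)\geqslant(1+\beta_i)\sigma_{j-2}(\beta^{(i)})$ for every $i$. It follows that

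$$(j-1)\sigma_{j-1}(\beta)=\sum_i\beta_i\sigma_{j-2}(\beta^{(i)})\leqslant\tau\,\sigma_{j-1}(\beta).$$

Therefore $r-2\leqslant\tau$. □

P r o o f of Lemma 3.3. The claim is trivial for $\tau<1$. Otherwise let $M$ have order $p$, arrange $\beta_1\geqslant\ldots\geqslant\beta_{p-1}$, and set

$$D=\operatorname{diag}(\beta_1,\ldots,\beta_{p-1},0),\qquad \zeta=D^{1/2}\mathbf 1,\qquad M_0=D-\frac{\zeta\zeta^\top}{\tau}.$$

If $\|v\|_0\leqslant\tau$, the Cauchy–Schwarz inequality gives $(\zeta^\top v)^2\leqslant\tau\,v^\top Dv$. Thus $v^\top M_0v\geqslant0$.

For $u=(D+\lambda I)^{-1}\zeta$ we have $\zeta^\top u=\tau$, so $M_0u=Du-\zeta=-\lambda u$. This is the only negative eigenvalue of $M_0$. Since $M_0\preceq D$, the $j$th largest eigenvalue of $M_0$ is at most $\beta_j$ for $j<p$.

Keep an orthonormal eigenbasis of $M_0$ and raise these $p-1$ eigenvalues to $\beta_1,\ldots,\beta_{p-1}$. The resulting matrix $M_1$ satisfies $M_1\succeq M_0$ and has the spectrum of $M$. Hence $M_1=V^\top MV$ for an orthogonal $V$, which has the required property. □

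P r o o f of Theorem 3.1. If $g=0$, the fit on $T_0$ has error $\|\Pi y\|_2^2=R(\lambda)=E_s(AU)$ for all $s$ and $U$. Assume $g\ne0$.

By Lemma 3.2, the integer $r$ in Algorithm 1 exists and is at most $\lfloor\tau\rfloor+2$. Counting principal minors gives

$$\sum_{i\in T}\sigma_r(M[T\setminus\{i\}])=(|T|-r)\,\sigma_r(M[T]).$$

Thus $\sigma_r(M[T])$ stays negative throughout Step 2, and at termination $\det M[T]<0$. Lemma 3.1 yields $\|A\widehat x-y\|_2^2<R(\lambda)$.

Now write $U=\operatorname{diag}(I_k,V)\in\mathcal O$, with the indices in $T_0$ first. Replacing $A$ by $AU$ replaces $M$ by $V^\top MV$ and preserves $\tau$. So sparsity $k+\lfloor\tau\rfloor+2$ gives an error below $R(\lambda)$ for every $U$. For the matrix $V$ of Lemma 3.3, Lemma 3.1 shows that sparsity $k+\lfloor\tau\rfloor$ does not. This proves (c).

Finally, (3.2) gives $k+\lfloor\tau\rfloor+2\leqslant\lceil\nu(\lambda)\rceil+1$, which proves (a). It also gives $s-k<\tau$ when $s\leqslant\nu(\lambda)-1$, which proves (b). □

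P r o o f of Theorem 4.1. We use the following consequence of Cauchy interlacing. For $B\succeq0$ and $\lambda>0$,

$$\operatorname{tr}B(B+\lambda I)^{-1}\leqslant1+\operatorname{tr}CBC(CBC+\lambda I)^{-1}.\tag{7.2}$$

(a) For $w=\sqrt\gamma\sum_ia_i\varphi(x_i)$,

$$\mathcal J(w,b)=\left\|\begin{bmatrix}\gamma Q&\mathbf 1\\(\gamma Q)^{1/2}&0\end{bmatrix}\begin{bmatrix}a\\\sqrt\gamma\,b\end{bmatrix}-\begin{bmatrix}\sqrt\gamma\,y\\0\end{bmatrix}\right\|_2^2.$$

Let $T_0$ consist of the last coordinate. Then $G=\gamma^2QCQ+\gamma Q$ and $CGC=K^2+K$. By (7.2), $\nu(\lambda)\leqslant\widehat\nu(\lambda)+2$.

For $a\perp\mathbf 1$, the minimum over $b$ equals

$$\|Ka-\sqrt\gamma\,Cy\|_2^2+a^\top Ka.\tag{7.3}$$

Add $\lambda\|a\|_2^2$ and minimize in an eigenbasis of $K$. The minimizer is orthogonal to $\mathbf 1$ and the value is $\widehat R(\lambda)$. Thus $R(\lambda)\leqslant\widehat R(\lambda)$, and Theorem 3.1 (a) applies with total sparsity $s+1$. Since $g$ is a multiple of $QCy$ and $M$ does not depend on its scale, no square roots are needed to select the SVs or to fit their coefficients.

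The unrestricted optimal $w$ lies in the span of the centred features, which corresponds to $a\perp\mathbf 1$. Minimizing (7.3) therefore also gives $\mathcal J^*=\sum_j\eta_j^2/(1+\kappa_j)$.

(b) Regard (7.3) as a least squares problem over all $a\in\mathbb R^N$, with no known support. It has $\nu=\widehat\nu$ and $R=\widehat R$. Theorem 3.1 (b) gives an orthogonal $U$ such that $K'=U^\top KU$ and $y'=\sqrt\gamma\,U^\top Cy$ satisfy

$$\|K'a-y'\|_2^2+a^\top K'a\geqslant\widehat R(\lambda)\qquad\text{whenever }\|a\|_0\leqslant s.$$

Choose vectors $x_i'$ with Gram matrix $K'$. Take the $2N$ samples $\pm(x_i',y_i')$, the linear kernel and regularization parameter $\frac12$. The centred matrix and scaled label vector of this problem are

$$\frac12\begin{bmatrix}K'&-K'\\-K'&K'\end{bmatrix},\qquad\frac1{\sqrt2}\begin{bmatrix}y'\\-y'\end{bmatrix},$$

so it is spectrally equivalent to the original one. By symmetry, $b=0$ is optimal for every $w$. A decision function with at most $s$ SVs has $w=\sum_ia_ix_i'$ with $\|a\|_0\leqslant s$. Its objective at $b=0$ is $\|K'a-y'\|_2^2+a^\top K'a\geqslant\widehat R(\lambda)$. □

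The lower bounds in Theorems 4.2 and 4.3 use one family of examples. For $c,\kappa>0$, let $\mathcal X_n$ have the linear kernel, $\gamma=\frac12$, and the $2n$ samples $\pm(x_i,1)$, where

$$x_i=\sqrt c\,e_i+\frac{\sqrt\kappa-\sqrt c}{n}\,\mathbf 1\in\mathbb R^n.$$

**Lemma 7.1.** *The problem $\mathcal X_n$ has $\mathcal J^*=\frac n{1+\kappa}$ and effective dimension $d_n=1+\frac\kappa{1+\kappa}+\frac{(n-1)c}{1+c}$. For $1\leqslant s\leqslant n$,*

$$\frac{\mathcal J_s}{\mathcal J^*}=1+\frac{\kappa\ell}{\kappa+\kappa^2+\ell},\qquad \ell=(c+c^2)\Big(\frac ns-1\Big).\tag{7.4}$$

*Given $t>0$ and $F_1<F(t)$, one can choose rational $\sqrt c$ and $\sqrt\kappa$ so that $\mathcal J_{s_n}\geqslant F_1\mathcal J^*$ for all large $n$, where $s_n=\lceil t(d_n+1)\rceil+1$.*

P r o o f. The Gram matrix $B$ of $x_1,\ldots,x_n$ has eigenvalue $\kappa$ on $\mathbf 1$ and $c$ on $\mathbf 1^\perp$. This gives $\mathcal J^*$ and $d_n$. The optimal bias is zero, and for $w=\sum_ia_ix_i$,

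$$\mathcal J(w,0)-\mathcal J^*=(a-a^*)^\top(B+B^2)(a-a^*),\qquad a^*=\frac{\mathbf 1}{1+\kappa}.$$

Write $a=\theta a^*+a_\perp$ with $a_\perp\perp\mathbf 1$. If $a$ is $s$-sparse, then $(\mathbf 1^\top a)^2\leqslant s\|a\|_2^2$, that is,

$$\|a_\perp\|_2^2\geqslant(n/s-1)\,\theta^2\|a^*\|_2^2.$$

Equality holds if $a$ has $s$ equal entries and the others vanish. Hence

$$\mathcal J_s-\mathcal J^*=\|a^*\|_2^2\,\min_\theta\big[(\kappa+\kappa^2)(1-\theta)^2+\ell\theta^2\big].$$

Since $\|a^*\|_2^2=\mathcal J^*/(1+\kappa)$, this is (7.4).

For $s=s_n$ and $n\to\infty$, the number $\ell$ tends to

$$\ell(c)=\frac{(1+c)\big(1-(t-1)c\big)}t.$$

If $\ell(c)>0$, then $s_n<n$ eventually. The supremum of $\ell(c)$ over $c>0$ is infinite for $t\leqslant1$. For $t>1$ it equals

$$\lambda(t)=\begin{cases}\dfrac t{4(t-1)},&1<t\leqslant2,\\[6pt] 1/t,&t\geqslant2.\end{cases}\tag{7.5}$$

At $\kappa=\sqrt\ell$, the ratio (7.4) equals $1+\ell/(1+2\sqrt\ell)$. This is unbounded in $\ell$ and equals $F(t)$ at $\ell=\lambda(t)$. By continuity, $\sqrt c$ and $\sqrt\kappa$ may be chosen rational. □

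P r o o f of Theorem 4.2. (a) Take $\lambda=\lambda(t)$ from (7.5). For all $\kappa\geqslant0$,

$$t(\kappa+\kappa^2+\lambda)-(1+\kappa)^2=(t-1)\kappa^2+(t-2)\kappa+t\lambda-1\geqslant0.$$

Indeed, the coefficients are nonnegative for $t\geqslant2$, and the discriminant is zero for $1<t\leqslant2$. Each term of $\widehat\nu(\lambda)$ is therefore at most $t\kappa_j/(1+\kappa_j)$. It follows that $\widehat\nu(\lambda)+2\leqslant t(d-1)+2\leqslant s$. Moreover,

$$\frac{(1+\kappa)(\kappa+\lambda)}{\kappa+\kappa^2+\lambda}=1+\frac{\kappa\lambda}{\kappa+\kappa^2+\lambda}\leqslant1+\frac\lambda{1+2\sqrt\lambda}=F(t).$$

Thus $\widehat R(\lambda)\leqslant F(t)\mathcal J^*$, and Theorem 4.1 (a) applies.

(b) For the linear kernel, use Lemma 7.1 with $F_0<F_1<F(t)$, a large $n$, and $s=s_n$.

For the Gaussian kernel we use its familiar linear limit [19]. Keep these samples and take the kernel $\exp(-\|x-x'\|_2^2/h^2)$ with $\gamma=h^2/4$. Mark its objective by a superscript $h$. As $h\to\infty$, the matrix $K$ tends to that of $\mathcal X_n$. Hence $d\to d_n$ and $2h^{-2}\mathcal J^{h,*}\to\mathcal J^*$. In particular, $s\geqslant td+1$ for large $h$.

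Let $f+b$ attain $\mathcal J_s^h$, where $f$ is the kernel expansion. Comparison with the zero function gives $2h^{-2}\mathcal J_s^h\leqslant n$. So the residuals are bounded and the Hilbert space norm satisfies $\|f\|=O(h)$. By the reproducing property, the first and second derivatives of $f$ in any unit direction are bounded by $\sqrt2\|f\|/h$ and $\sqrt{12}\|f\|/h^2$, respectively.

The vector $w=\nabla f(0)$ lies in the span of the SVs, and $\|w\|_2^2\leqslant2h^{-2}\|f\|^2$. On the training inputs, $f(x)=f(0)+w^\top x+O(1/h)$. Therefore

$$2h^{-2}\mathcal J_s^h\geqslant\mathcal J(w,b+f(0))-O(1/h)\geqslant\mathcal J_s-O(1/h).$$

The ratio $\mathcal J_s^h/\mathcal J^{h,*}$ thus exceeds $F_0$ for large $h$. □

P r o o f of Theorem 4.3. Choose $F_0<F_1<F(t)$ and take $c,\kappa$ from Lemma 7.1. Fix an integer $C_1$ so large that for every $p\geqslant1$, the problem $\mathcal X_n$ with $n=C_1p$ and $s=s_n$ satisfies

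$$\mathcal J_s-1>F_0(\mathcal J^*+1),\qquad\varepsilon\mathcal J^*\geqslant1,\qquad\varepsilon d_n\geqslant p+1.\tag{7.6}$$

This is possible because $\mathcal J^*$ and $d_n$ grow linearly in $n$. Fix also $C_0>1$ with $s\leqslant C_0p$ for all $p$.

*Construction.* Take an instance of Theorem 2.1 on a set of $m$ elements. Let $w^*=\frac{\sqrt\kappa}{1+\kappa}\mathbf 1$ be the optimal weight of $\mathcal X_n$. In $\mathbb R^n\times\mathbb R^m$, define

$$u_0=(w^*,-n\mathbf 1),\qquad u_j=(0,\mathbf 1_{Z_j}),\quad1\leqslant j\leqslant q,$$

where $\mathbf 1_{Z_j}$ is the indicator vector of $Z_j$. Put

$$\omega=\Big\lceil\sum_{j=0}^q\Big(\|u_j\|_2^2+\big(1-\langle(w^*,0),u_j\rangle\big)^2\Big)\Big\rceil.$$

The new training set contains $\omega$ copies of each sample $\pm((x_i,0),1)$ and one copy of each $\pm(u_j,1)$. Set $\gamma=1/(2\omega)$. The data are rational and have polynomial size.

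By symmetry the optimal bias is zero, and the new objective is

$$\mathcal J'(w,v)=\mathcal J(w,0)+\|v\|_2^2+\frac1\omega\sum_{j=0}^q\big(1-\langle(w,v),u_j\rangle\big)^2.$$

Consequently,

$$\mathcal J^*\leqslant\min\mathcal J'\leqslant\mathcal J'(w^*,0)\leqslant\mathcal J^*+1.\tag{7.7}$$

The nonzero eigenvalues of the new matrix $K$ are those of

$$\sum_i(x_i,0)(x_i,0)^\top+\omega^{-1}\sum_ju_ju_j^\top.$$

The second summand is positive semidefinite with trace at most one. So the new effective dimension satisfies $d_n\leqslant d\leqslant d_n+1$, and $s\geqslant td+1$.

*The case of a partition.* Suppose that at most $p$ of the sets form a partition. Adding $nu_j$ to $u_0$ for these sets gives $(w^*,0)$. By (7.6) and (7.7), this classifier has at most $p+1\leqslant\varepsilon d$ SVs and objective at most $(1+\varepsilon)\min\mathcal J'$.

*The case of no small cover.* Consider a classifier $(w,v)$ with at most $s$ SVs, and let $\theta$ be its total coefficient on $u_0$. Then $w=w_1+\theta w^*$, where $w_1$ is a combination of at most $s$ of the $x_i$. The sets used by the classifier miss some element, and the corresponding coordinate of $v$ is $-n\theta$.

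Put $\Delta=\mathcal J_s-\mathcal J^*\leqslant n$. The difference $\mathcal J(w,0)-\mathcal J^*$ is a nonnegative quadratic form in $w-w^*=w_1-(1-\theta)w^*$. By homogeneity it is at least $(1-\theta)^2\Delta$. Hence

$$\mathcal J'(w,v)\geqslant\mathcal J^*+(1-\theta)^2\Delta+n^2\theta^2\geqslant\mathcal J^*+\frac{\Delta n^2}{\Delta+n^2}\geqslant\mathcal J_s-1.$$

By (7.6) and (7.7), this exceeds $F_0\min\mathcal J'$. □

P r o o f of Theorem 4.4. (a) We use a one-sided version of the barrier method of Batson, Spielman and Srivastava [4]. Related spectral-norm bounds for column selection appear in [10].

For $B\succeq0$ with $B_{ii}>0$, write $B/i=B-Be_ie_i^\top B/B_{ii}$. If $I+\xi B\succ0$, put $\Gamma_\xi(B)=B(I+\xi B)^{-1}$. Since $0\preceq B/i\preceq B$, we also have $I+\xi(B/i)\succ0$, and

$$\Gamma_\xi(B/i)=\Gamma_\xi(B)/i.\tag{7.8}$$

Indeed, for invertible $B$, both sides are obtained by deleting row and column $i$ of $B^{-1}+\xi I$, inverting, and padding with zeros. The general case follows by continuity.

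Let $B_0=\gamma Q$ and $\xi_j=1-j/d$. For $j<s$, we choose pivots $B_{j+1}=B_j/i$ so as to preserve

$$I+\xi_jB_j\succ0,\qquad\operatorname{tr}\Gamma_{\xi_j}(B_j)\leqslant d.\tag{7.9}$$

For $j=0$ this follows from (7.2). If $B_j$ has rank at most one, at most one more pivot makes it zero, and we take all later matrices to be zero.

Otherwise, all eigenvalues of $X=\Gamma_{\xi_j}(B_j)$ are less than $d$. Thus $I+\xi_{j+1}B_j=(I+\xi_jB_j)(I-X/d)\succ0$, and $Y=\Gamma_{\xi_{j+1}}(B_j)$ satisfies $Y=X+XY/d$. If $p_a$ and $q_a$ are corresponding eigenvalues of $X$ and $Y$, then

$$\operatorname{tr}X\operatorname{tr}Y^2-\operatorname{tr}XY\operatorname{tr}Y=\frac1d\sum_{a<b}p_ap_b(q_a-q_b)^2\geqslant0.$$

As $\operatorname{tr}X\leqslant d$, we obtain $\operatorname{tr}XY/d\leqslant\operatorname{tr}Y^2/\operatorname{tr}Y$. Choose $i$ with $Y_{ii}>0$ and $(Y^2)_{ii}/Y_{ii}\geqslant\operatorname{tr}Y^2/\operatorname{tr}Y$. This pivot is admissible because $Y$ and $B_j$ have the same null space. By (7.8),

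$$\operatorname{tr}\Gamma_{\xi_{j+1}}(B_j/i)=\operatorname{tr}Y-\frac{(Y^2)_{ii}}{Y_{ii}}\leqslant\operatorname{tr}X\leqslant d.$$

So (7.9) is preserved. At $j=s$, it shows that the largest eigenvalue $\beta$ of $B_s$ satisfies $\beta\leqslant d(1+\xi_s\beta)$, that is, $\beta\leqslant d/(s+1-d)$.

Let $S$ be the set of pivots. Restricting $w$ to the span of the selected features amounts to projecting all features onto that span. This replaces $K$ by $K_S=K-CB_sC\succeq0$. Since $I+K\preceq(1+\beta)(I+K_S)$,

$$\mathcal J_S=\gamma\,y^\top C(I+K_S)^{-1}Cy\leqslant(1+\beta)\mathcal J^*\leqslant\frac{s+1}{s+1-d}\,\mathcal J^*.$$

(b) Take the inputs $\pm\sqrt c\,e_i$, $1\leqslant i\leqslant s+1$, the linear kernel and $\gamma=\frac12$. Choose $c$ so that $d=1+(s+1)c/(1+c)$. Any $S$ with $|S|\leqslant s$ misses both points of some pair. Label this pair $\pm1$ and all other points $0$. Then $\mathcal J_S=1$ and $\mathcal J^*=1/(1+c)$, and $1+c=(s+1)/(s+2-d)$. □
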